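# On deconvolution of distribution functions from grouped observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution function is to be estimated at a point from $n$ observations with additive errors, each recorded only through the cell of a partition that contains it. The partition has $m$ cells, is common to all observations, and may be chosen freely. We find the order of the minimax risk over Sobolev balls of index $\alpha>-1/2$, uniformly in $n$ and $m$. The errors are assumed symmetric and ordinary smooth of order $\beta>1/2-\alpha$, with a standard condition on two derivatives of their characteristic function. The number of cells necessary and sufficient to retain the rate of Dattner, Goldenshluger and Juditsky is three if $\beta>1$, $2\ln^*n+O(1)$ if $\beta=1$, of order $\ln n$ if $\beta=1/2$, and $2\ln\ln n/|\ln(1/\beta-1)|+O(1)$ otherwise. We also find the minimax risk when the cells must be intervals, for $\alpha\ge0$ and under a condition on all derivatives. Finally, for any error density and any convex class, optimal grouping costs at most a factor $Cn^{1/(2m)}$, and this exponent cannot be reduced.

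## 1. Introduction

This paper is concerned with recovering a distribution function from data that are first contaminated by measurement errors and then grouped. Consider the model

$$Y_j=X_j+\zeta_j,\qquad j=1,\dots,n,\tag{1}$$

where all the $X_j$ and $\zeta_j$ are independent, the $X_j$ have an unknown distribution function $F$, and the $\zeta_j$ have a known density $f_\zeta$. The statistician selects a partition of $\mathbb R$ into at most $m\ge2$ Borel sets, called *cells*, and is told only the index $\eta_j$ of the cell containing $Y_j$. The quantity of interest is $F(t_0)$ for a given $t_0$.

Following Dattner, Goldenshluger and Juditsky [3], we judge an estimator $\tilde F$ over a family $\mathcal F$ by either of two criteria:

- the quadratic risk $\sup_{F\in\mathcal F}\{\mathrm E|\tilde F-F(t_0)|^2\}^{1/2}$;
- the $\epsilon$-risk, that is, the least $\delta$ for which $\sup_{F\in\mathcal F}\mathrm P\{|\tilde F-F(t_0)|>\delta\}\le\epsilon$.

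Let $R_m[\mathcal F]$ be the infimum of the risk over all partitions and all estimators $\tilde F(\eta_1,\dots,\eta_n)$. We write $R_m^{\rm int}[\mathcal F]$ when the cells must be intervals, and $R_\infty[\mathcal F]$ for the minimax risk based on the $Y_j$ themselves.

For ungrouped data the problem has been studied in [7, 9, 3, 17, 4, 12], among others. Suppose that the density of $F$ lies in a Sobolev ball of index $\alpha$, that the error characteristic function decays like $|\omega|^{-\beta}$, and that $\alpha+\beta>1/2$. This range is called the *regular zone* in [3]. It is shown there that a Fourier inversion estimator attains the rate $\psi(n)$, where

$$\psi(z)=\begin{cases}z^{-(2\alpha+1)/(4\alpha+4\beta)},&\beta>1/2,\\ \sqrt{\ln z/z},&\beta=1/2,\\ z^{-1/2},&\beta<1/2,\end{cases}$$

and a matching lower bound is given for $\alpha,\beta>1/2$.

The second procedure of [3] groups the observations into $m$ intervals and applies the affine estimator of [10] to the resulting multinomial model. That estimator is nearly minimax in the multinomial model, and its use in model (1) rests on the partition being sufficiently fine. This raises two questions. How many cells are needed to keep the rate $\psi(n)$? What accuracy is possible with fewer?

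The closest results known to us concern testing. For two simple hypotheses, optimal grouping into $m$ cells multiplies the required sample size $n$ by at most $C(1+\ln n/m)$, and this is sharp [2, 14]. Global estimation of a function under communication constraints is treated, for instance, in [1, 19]. These results do not answer the questions above. The bound for testing shows, in fact, that a pair of distributions fixed before the partition cannot reveal more than a logarithmic loss. The losses found below can be polynomial.

We obtain three results. First, we determine the order of $R_m$ for all $n$ and $m$ in the regular zone, for symmetric errors satisfying a derivative condition of the type used in [7]. The number of cells needed has five regimes and is not monotone in $\beta$. In particular, three cells suffice when $\beta>1$, while the parametric rate available for $\beta<1/2$ cannot be reached with any fixed number. For asymmetric errors with $\beta<1$ the number of cells is determined up to a factor of two.

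Second, we show that $R_m\le Cn^{1/(2m)}R_\infty$ for every error density and every convex family, and that the exponent is the best possible.

Third, we determine the order of $R_m^{\rm int}$ in the regular zone, for $\alpha\ge0$ and under a stronger derivative condition. Boundedly many intervals suffice if the reciprocal of the error characteristic function is a polynomial. Otherwise their number must grow like an explicit power of $n$.

Section 2 treats general partitions and Section 3 partitions into intervals. Section 4 contains examples. All proofs are in Section 5.

## 2. Estimation with general partitions

### 2.1. Notation

We put

$$\hat g(\omega)=\int g(x)e^{i\omega x}\,dx,\qquad \|g\|_{(\alpha)}^2=\frac1{2\pi}\int|\hat g(\omega)|^2(1+\omega^2)^\alpha\,d\omega .$$

For $\alpha>-1/2$ and $L>0$, the class $\mathcal F_\alpha(L)$ consists of the distributions with a density $f$ such that $\|f\|_{(\alpha)}\le L$. The density and distribution function of $Y_j$ are denoted by $f_Y$ and $G$.

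The two risks are handled together. Set $z=n$ for the quadratic risk and $z=n/\ln(1/\epsilon)$ for the $\epsilon$-risk. We always assume that $\epsilon\le1/8$ and $z\ge2$. Positive constants $c,C$, and those implied by $\asymp$, may depend on $\alpha$, $L$ and $f_\zeta$. They never depend on $n$, $m$, $\epsilon$ or $t_0$.

For $x\ge1$ let $\mathrm{Ln}_0x=x$ and $\mathrm{Ln}_{k+1}x=\max\{1,\ln\mathrm{Ln}_kx\}$. The iterated logarithm $\ln^*x$ is the least $k$ with $\mathrm{Ln}_kx=1$.

### 2.2. Minimax rates over Sobolev classes

We impose two conditions on the errors.

**(A1)** For some $\beta>0$, $|\hat f_\zeta(\omega)|\asymp(1+|\omega|)^{-\beta}$ on $\mathbb R$.

**(A2)** The function $\hat f_\zeta$ is twice continuously differentiable, and $|\hat f_\zeta^{(j)}(\omega)|\le C(1+|\omega|)^{-\beta-j}$ for $j=1,2$.

Write $m=2k+1$ or $m=2k+2$ with an integer $k\ge0$. Put $\kappa=0$ in the first case and $\kappa=1/2$ in the second. For $\beta<1$ let

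$$\rho=\frac{1-\beta}{\beta},\qquad S_m=\sum_{j=0}^{k-1}\rho^j+\kappa\rho^k .$$

For $\lambda\ge2$ define

$$w_m(\lambda)=\begin{cases}\lambda^{\beta/S_m},&\beta<1,\ \beta\ne1/2,\\ (m-1)(\lambda^{1/(m-1)}-1),&\beta=1/2,\\ \lambda\,\mathrm{Ln}_k\lambda,&\beta=1,\\ \lambda^{2\beta},&\beta>1,\ m=2,\\ \lambda^{2\beta-1},&\beta>1,\ m\ge3,\end{cases}$$

and set

$$\psi_m(z)=\inf_{\lambda\ge2}\Big\{\lambda^{-\alpha-1/2}+\sqrt{w_m(\lambda)/z}\Big\}.\tag{2}$$

We begin with the upper bound.

**Theorem 2.1.** *Let (A1) and (A2) hold, and let $\alpha+\beta>1/2$. Then for all $m\ge2$,*

$$R_m[\mathcal F_\alpha(L)]\le C\psi_m(z).$$

For symmetric errors, no choice of partition and estimator does better.

**Theorem 2.2.** *Let (A1) and (A2) hold, let $\alpha+\beta>1/2$, and let $m\ge2$.*

*(i) If $f_\zeta$ is even, then $R_m[\mathcal F_\alpha(L)]\ge c\,\psi_m(z)$.*

*(ii) Without symmetry, $R_m[\mathcal F_\alpha(L)]\ge c\,\psi(z)$. If $\beta<1$, then also $R_m[\mathcal F_\alpha(L)]\ge c\,\psi_{2m+1}(z)$.*

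Since the constants do not depend on $m$, these bounds determine how fast $m$ must grow.

**Theorem 2.3.** *Let (A1) and (A2) hold, let $\alpha+\beta>1/2$, and let $f_\zeta$ be even. Consider the quadratic risk, or the $\epsilon$-risk with fixed $\epsilon$. A sequence $m=m_n$ satisfies $R_m[\mathcal F_\alpha(L)]=O(\psi(n))$ if and only if it satisfies the condition in the last column of Table 1.*

**Table 1.** *Minimax risk for a fixed number of cells, and the number of cells needed for the rate $\psi(n)$ (symmetric errors).*

| Zone | Order of $R_m$ for fixed $m\ge3$ | Condition on $m=m_n$ |
|---|---|---|
| $0<\beta<1/2$ | $n^{-(2\alpha+1)/(4\alpha+2+2\beta/S_m)}$ | $m\ge 2\ln\ln n/\ln\rho-O(1)$ |
| $\beta=1/2$ | $n^{-(2\alpha+1)/(4\alpha+2+2/(m-1))}$ | $\liminf m/\ln n>0$ |
| $1/2<\beta<1$ | $n^{-(2\alpha+1)/(4\alpha+2+2\beta/S_m)}$ | $m\ge 2\ln\ln n/\ln(1/\rho)-O(1)$ |
| $\beta=1$ | $(\mathrm{Ln}_k n/n)^{(2\alpha+1)/(4\alpha+4)}$ | $m\ge2\ln^*n-O(1)$ |
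| $\beta>1$ | $n^{-(2\alpha+1)/(4\alpha+4\beta)}$ | $m\ge3$ for all large $n$ |

**Remarks.** (1) For symmetric errors and $m=2$, the minimax rate is $n^{-(2\alpha+1)/(4\alpha+4\beta+2)}$ for every $\beta$. Two cells therefore never suffice.

(2) The regimes have the following origin. An estimator with small bias must use weights of local average size $r^{-\beta}$ at distance $r$ from $t_0$, down to $r=1/\lambda$. If no weight between $a$ and $b$ is available, all the mass above level $a$ must be carried by weights of size at least $b$. For $\beta<1$ this adds about $(b-a)a^{-\rho}$ to the variance. Consecutive weights thus obey a recursion $b\approx Va^\rho$, where $V$ is the variance, and its behavior changes at $\rho=1$ and $\rho=0$.

(3) The cells in Theorem 2.1 are unions of many short intervals, and they depend on $z$, $\alpha$ and $t_0$. Thus $m$ measures the size of the observation alphabet, as in Problem D of [3], and not the cost of describing the partition. As in that problem, one partition serves all observations. Our lower bounds do not cover partitions that vary from one observation to another.

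### 2.3. General convex classes

The next bound requires no smoothness of any kind.

**Theorem 2.4.** *There is an absolute constant $C$ such that for every error density, every convex family $\mathcal F$ of distributions and every $m\ge2$,*

$$R_m[\mathcal F]\le Cz^{1/(2m)}R_\infty[\mathcal F].$$

*For each fixed $m$, the exponent $1/(2m)$ cannot be replaced by a smaller one.*

Hence $O(\ln n)$ cells always retain the ungrouped risk up to a constant. By Table 1 this order is necessary for symmetric errors with $\beta=1/2$.

## 3. Estimation with interval partitions

We now turn to the grouping used in [3], in which the cells are intervals. Their endpoints may be placed anywhere. We strengthen (A2) as follows.

**(A3)** The function $\hat f_\zeta$ is infinitely differentiable, and $|\hat f_\zeta^{(j)}(\omega)|\le C_j(1+|\omega|)^{-\beta-j}$ for every $j\ge1$.

Symmetry is not needed here.

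**Theorem 3.1.** *Let (A1) and (A3) hold, let $\alpha\ge0$ and $\alpha+\beta>1/2$, and put $s=\alpha+\beta+1$.*

*(i) If $1/\hat f_\zeta$ is a polynomial, then $R^{\rm int}_m[\mathcal F_\alpha(L)]\asymp\psi(z)$ for all $m\ge\lceil s\rceil+1$.*

*(ii) Otherwise, $R^{\rm int}_m[\mathcal F_\alpha(L)]\asymp\psi(z)+m^{-s}$ for all $m\ge2$.*

In case (ii) the rate $\psi(n)$ is retained exactly when $m\ge c\,\psi(n)^{-1/s}$ for some $c>0$. So, under these assumptions, the number of intervals needed is either bounded or a power of $n$. The term $m^{-s}$ comes from two distributions with identical cell probabilities, and it applies to any method of processing the counts.

## 4. Examples

The following distributions satisfy (A1)–(A3). In statements about intervals we assume $\alpha\ge0$.

(i) *Symmetrized Gamma errors*, $\hat f_\zeta(\omega)=(1+\omega^2)^{-\beta/2}$. These realize every row of Table 1. For $\alpha=1$ and $\beta=1/2$, the minimax rates with $2,3,4,5$ cells are $n^{-3/8}$, $n^{-3/7}$, $n^{-9/20}$, $n^{-6/13}$. The case $\beta=1$ is the product of two independent standard normal variables, and it requires $2\ln^*n+O(1)$ cells. The case $\beta=2$ is the Laplace law, for which three cells, or $\lceil\alpha\rceil+4$ intervals, suffice.

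(ii) *Gamma errors*, $\hat f_\zeta(\omega)=(1-i\omega)^{-\beta}$. Boundedly many intervals suffice exactly when $\beta$ is an integer. Take $\alpha=1$. For shape $2$, which is used in the simulations of [3], five intervals give the rate $\psi(n)$ at a given point. For shape $3/2$ the number needed is of order $n^{3/35}$.

The exponential law shows that symmetry cannot be dropped from the row $\beta=1$ of Table 1. Gamma errors also show that the doubling of $m$ in Theorem 2.2(ii) is unavoidable.

**Proposition 4.1.** *For Gamma errors with $\beta<1$, and for $\alpha+\beta>1/2$ and $m\ge3$, one has $R_m[\mathcal F_\alpha(L)]\le C\psi_{2m-3}(z)$.*

Together with Theorem 2.2(ii), this gives the threshold $\ln\ln n/|\ln\rho|+O(1)$ when $\beta\ne1/2$, which is half of the symmetric one.

## 5. Proofs

Section 5.1 reduces the problem to a choice of weights and solves the resulting optimization problem. The upper and lower bounds for general partitions are proved in Sections 5.2 and 5.3, and Theorems 2.3 and 2.4 in Section 5.4. Section 5.5 deals with intervals.

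By translation we take $t_0=0$. Let $w(\lambda)$ equal $\lambda^{2\beta-1}$, $\ln\lambda$ or $1$ according as $\beta>1/2$, $\beta=1/2$ or $\beta<1/2$. The following facts are read off from the definitions. The function $w_m$ is nondecreasing, and uniformly in $m$,

$$w_m\ge w,\qquad w_m(2)\le C,\qquad w_m(2\lambda)\le Cw_m(\lambda).\tag{3}$$

Replacing $w_m$ by $w$ in (2) gives a quantity of order $\psi(z)$. Finally, $\lambda_z:=\max\{2,\psi(z)^{-1/(\alpha+1/2)}\}$ satisfies $w(\lambda_z)\asymp z\psi^2(z)$.

### 5.1. Auxiliary results

#### 5.1.1. Reduction to affine estimators

For a bounded Borel function $\varphi$ put

$$B(\varphi)=\sup_{F\in\mathcal F}|\mathrm E\varphi(Y)-F(0)|,\qquad\sigma^2(\varphi)=\sup_{F\in\mathcal F}\operatorname{var}\varphi(Y),\qquad\mathcal E(\varphi)=B(\varphi)+\frac{\sigma(\varphi)}{\sqrt z}.$$

The first lemma is a version of the duality theorem of Polyanskiy and Wu [15], which builds on [5, 10]. We give a proof because our families need not be compact.

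**Lemma 5.1.** *Let $\mathcal F$ be convex. For a given finite partition, the minimax risk is within absolute constant factors of the infimum of $\mathcal E(\varphi)$ over functions constant on the cells. The same holds for ungrouped data, with the infimum over all bounded Borel $\varphi$.*

*Proof.* The sample mean of $\varphi(Y_j)$ has quadratic risk at most $\mathcal E(\varphi)$. For the $\epsilon$-risk, split the sample into $N=\lceil\ln(1/\epsilon)\rceil$ blocks of size at least $z/4$. By Chebyshev's inequality, a block mean errs by more than $C\mathcal E(\varphi)$ with probability at most $(2e)^{-2}$. The median of the block means does so with probability at most $2^N(2e)^{-N}\le\epsilon$.

For the converse, let $\mathcal U$ be the set of admissible $\varphi$ with $|\varphi|\le10z$. It is convex and weak-\* compact in $\mathbb L_\infty(\mathbb R)$. For $F_0,F_1,F_2\in\mathcal F$ put

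$$\Psi(\varphi;F_0,F_1,F_2)=F_1(0)-F_0(0)-(\mathrm E_1-\mathrm E_0)\varphi+(\operatorname{var}_2\varphi/z)^{1/2}.$$

This is concave in the triple. As a function of $\varphi$ it is a supremum of weak-\* continuous affine functions, hence convex and lower semicontinuous. Ky Fan's minimax theorem [8] gives

$$v:=\min_{\mathcal U}\sup_{\mathcal F^3}\Psi=\sup_{\mathcal F^3}\min_{\mathcal U}\Psi .$$

The inner supremum on the left is the oscillation of the bias of $\varphi$ plus $\sigma(\varphi)/\sqrt z$. Adding a suitable constant to $\varphi$ shows that $v\ge\inf\mathcal E$.

Suppose $v>0$, and choose a triple with $\Psi\ge v/2$ on $\mathcal U$. Taking $\varphi=0$ gives $F_1(0)-F_0(0)\ge v/2$. For $i=0,1$ set $\bar F_i=(F_0+F_1+F_2+F_i)/4$. Let $1+\xi$ be the likelihood ratio of one observation under $\bar F_1$ relative to $\bar F_0$, and let $\delta^2$ be the corresponding $\chi^2$-divergence. Then

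$$|\xi|\le1,\qquad(\mathrm E_1-\mathrm E_0)\xi=4\delta^2,\qquad\mathrm E_2\xi^2\le4\delta^2 .$$

Taking $\varphi=10z\xi$ gives $40z\delta^2\le1+20\sqrt z\,\delta$, and so $\delta^2\le0.3/z$.

The Kullback–Leibler divergence between the two samples is thus at most $0.3n/z$, while $\bar F_1(0)-\bar F_0(0)\ge v/8$. For divergence $K$, the two error probabilities of any test sum to at least $e^{-K}/2$ [18, Lemma 2.6]. Hence, under one of the two distributions, any estimator errs by at least $v/16$ with probability at least $e^{-0.3n/z}/4$. This is a constant when $z=n$. It equals $\epsilon^{0.3}/4>\epsilon$ when $z=n/\ln(1/\epsilon)$. ∎

Consequently $R_m$ has the order of $\inf\mathcal E(\varphi)$ over functions taking at most $m$ values.

#### 5.1.2. Rounding

The next lemma is a deterministic form of unbiased random rounding; see [20] for the choice of levels in such schemes. For a finite set $\mathcal L\subset\mathbb R$, let $\Phi_{\mathcal L}$ be the piecewise linear function that agrees with $x^2$ on $\mathcal L$. It is convex.

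**Lemma 5.2.** *Let $Z$ be a Borel function with values in $[\min\mathcal L,\max\mathcal L]$. For every $\tau>0$ there is a function $\varphi:\mathbb R\to\mathcal L$ such that, for all $F$,*

$$|\mathrm E\varphi(Y)-\mathrm EZ(Y)|\le\tau,\qquad\mathrm E\varphi^2(Y)\le\mathrm E\Phi_{\mathcal L}(Z(Y))+\tau .$$

*Proof.* Divide $\mathbb R$ into intervals $I$ of length $d$, and let $Z_I$ be the average of $Z$ over $I$. Split $I$ into two subintervals, on which $\varphi$ takes the two levels adjacent to $Z_I$, with lengths chosen so that $\int_I\varphi=\int_IZ$. By Jensen's inequality,

$$\int_I\varphi^2=d\,\Phi_{\mathcal L}(Z_I)\le\int_I\Phi_{\mathcal L}(Z).$$

Both claims therefore hold with $\tau=0$ if $f_Y$ is replaced by its averages over the intervals $I$. This replacement changes $f_Y$ in $\mathbb L_1$ by at most $2\sup_{|t|\le d}\|f_\zeta(\cdot+t)-f_\zeta\|_1$, which is independent of $F$ and tends to zero with $d$. ∎

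#### 5.1.3. The optimal levels

Put $\Lambda=\lambda^\beta$. For $1\le t\le\Lambda$ let

$$H(t)=\begin{cases}t^{-\rho},&\beta<1,\\ \ln(e\Lambda/t),&\beta=1,\\ \lambda^{\beta-1},&\beta>1.\end{cases}$$

Define

$$Q_m(\lambda)=\min\Big\{\ell_0^2+\sum_{j=0}^{k-1}(\ell_{j+1}-\ell_j)H(\ell_j)\Big\},\tag{4}$$

where the minimum is over $1\le\ell_0\le\dots\le\ell_k=\Lambda$, with $\ell_0=1$ required if $m$ is odd.

**Lemma 5.3.** *Uniformly in $m\ge2$ and $\lambda\ge2$, one has $Q_m(\lambda)\asymp w_m(\lambda)$.*

*Proof.* Write $Q=Q_m(\lambda)$. For $m=2$ we have $Q=\Lambda^2$, as required. Let $k\ge1$. In the lower bounds, $(\ell_j)$ denotes a minimizer.

*Case $\beta>1$.* The expression in (4) equals $\ell_0^2+(\Lambda-\ell_0)\lambda^{\beta-1}$. Its minimum is of order $\lambda^{2\beta-1}$.

*Case $\beta=1/2$.* Here $S_m=k+\kappa=(m-1)/2$. The weighted inequality between arithmetic and geometric means gives

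$$Q\ge\kappa(\ell_0^2-1)+\sum_j(\ell_{j+1}/\ell_j-1)\ge S_m(\Lambda^{1/S_m}-1)=w_m(\lambda)/2 .$$

The choice $\ell_j=\Lambda^{(j+\kappa)/S_m}$ gives $Q\le1+w_m(\lambda)$, and $w_m(\lambda)\ge\ln2$.

*Case $\beta<1$, $\beta\ne1/2$.* We have $\ell_j^{1-\rho}\le Q$ for all $j$. For $\rho>1$ this holds because $Q\ge1$. For $\rho<1$ it follows by summing $(\ell_{i+1}-\ell_i)\ell_i^{-\rho}\ge\ell_{i+1}^{1-\rho}-\ell_i^{1-\rho}$. Hence

$$\ell_{j+1}\le\ell_j+Q\ell_j^\rho\le2Q\ell_j^\rho .$$

Since $\ell_0\le Q^\kappa$, iteration yields $\Lambda\le(2Q)^{S_m}$, which is the lower bound.

For the upper bound put $V=\Lambda^{1/S_m}$, $\gamma=\min\{\rho,1/\rho\}$ and $D=\sum_{d\ge0}d\gamma^d$. Let $d_j=j$ if $\rho>1$, and $d_j=k-1-j$ if $\rho<1$. Define

$$x_0=V^\kappa,\qquad x_{j+1}=2^{D-d_j}Vx_j^\rho .$$

Then $\log_2(x_k/\Lambda)=\sum_{j<k}\rho^{k-1-j}(D-d_j)$. This is a positive multiple of $\sum_{d<k}\gamma^d(D-d)\ge0$, so $x_k\ge\Lambda$. The sequence $\ell_j=\min\{\Lambda,\max_{i\le j}x_i\}$ is therefore admissible. If $\ell_{j+1}>\ell_j$, then $\ell_j\ge x_j$ and $\ell_{j+1}\le x_{j+1}$. So the $j$th term of the sum in (4) is at most $2^{D-d_j}V$, and $Q\le(1+2^{D+1})V$.

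*Case $\beta=1$.* Since $H\ge1$, we have $Q\ge\Lambda\ge\ell_jH(\ell_j)$, and hence $\ell_{j+1}H(\ell_j)\le2Q$. Put $y_j=4Q/\ell_j\ge4$. Then

$$\ln y_j=\ln y_k+\ln(\Lambda/\ell_j)\le y_k/2+y_{j+1}/2\le y_{j+1}.$$

Also $y_0\ge\sqrt\Lambda$, because $\ell_0^2\le Q$. Using $\mathrm{Ln}_j(2x)\le2\,\mathrm{Ln}_jx$, we obtain

$$4Q/\Lambda=y_k\ge\mathrm{Ln}_k\sqrt\Lambda\ge\tfrac12\mathrm{Ln}_k\Lambda .$$

For the upper bound we space the levels by iterated logarithms; a related spacing is used for gradient quantization in [11]. Put $a_j=\mathrm{Ln}_j\Lambda$, $\ell_0=1$, $\ell_k=\Lambda$, and $\ell_j=\Lambda/a_j^2$ for $0<j<k$. Then $H(\ell_j)\le3a_{j+1}$, so the last term of the sum in (4) is at most $3\Lambda a_k$. For $j<k-1$, the $j$th term is at most $3\Lambda/a_{j+1}$, and it vanishes if $a_j=1$. Since $a_{j+1}\le a_j/2$ whenever $a_{j+1}>1$, these terms add up to at most $9\Lambda$. ∎

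### 5.2. Proofs of Theorem 2.1 and Proposition 4.1

By the Cauchy–Schwarz inequality and $\alpha+\beta>1/2$, we have $\int|\hat f\hat f_\zeta|\le C$. Thus $f_Y\le C$ on $\mathcal F_\alpha(L)$. Assumptions (A1) and (A2) give

$$|(1/\hat f_\zeta)^{(j)}(\omega)|\le C(1+|\omega|)^{\beta-j},\qquad j=0,1,2.\tag{5}$$

Fix a smooth even function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For an integer $J\ge0$ and $\lambda=2^J$ put

$$T_J(y)=\frac1{2\pi}\int e^{i\omega y}\frac{\chi(\omega/\lambda)}{\hat f_\zeta(\omega)}\,d\omega,\qquad K_J(y)=\int_y^\infty T_J(x)\,dx .$$

The function $T_J$ is real and, by (5), integrable, with $\int T_J=1$. The sample mean of $K_J$ is the inversion estimator of [3] with a smooth frequency cutoff.

The expectation $\mathrm EK_J(Y)=\int T_JG$ is the mass given to $(-\infty,0]$ by the signed measure with Fourier transform $\chi(\omega/\lambda)\hat f(\omega)$. Fourier inversion and the Cauchy–Schwarz inequality yield

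$$B(K_J)\le\sup_F\frac1{2\pi}\int_{|\omega|\ge\lambda}\frac{|\hat f(\omega)|}{|\omega|}\,d\omega\le C\lambda^{-\alpha-1/2}.\tag{6}$$

For $j\ge1$,

$$K_j(y)-K_{j-1}(y)=\frac1{2\pi}\int e^{i\omega y}\,\frac{\chi(2^{-j}\omega)-\chi(2^{1-j}\omega)}{-i\omega\hat f_\zeta(\omega)}\,d\omega .$$

Two integrations by parts and (5) bound the modulus of this by $C2^{j\beta}(1+2^j|y|)^{-2}$. Since $K_0$ is bounded, there is a constant $A$ such that

$$|K_j|\le A2^{j\beta},\qquad\|K_j-K_{j-1}\|_1\le C2^{j(\beta-1)}.\tag{7}$$

*Proof of Theorem 2.1.* Let $J\ge1$ and $Z=K_J/A$, so that $|Z|\le\Lambda$. For $1\le t\le\Lambda$ choose $i$ with $2^{i\beta}\le t<2^{(i+1)\beta}$. Then $(|Z|-t)_+\le|K_J-K_i|/A$, and by (7),

$$\mathrm E(|Z(Y)|-t)_+\le C\sum_{i<j\le J}2^{j(\beta-1)}\le CH(t).\tag{8}$$

In particular $\mathrm E|Z(Y)|\le CH(1)$.

Take a minimizer in (4). Let $a=0$ if $m$ is odd and $a=\ell_0$ if $m$ is even. The set $\mathcal L=\{\pm a,\pm\ell_1,\dots,\pm\ell_k\}$ has at most $m$ elements. If $k=0$, then $\Phi_{\mathcal L}=\Lambda^2$. Otherwise, the slope of $\Phi_{\mathcal L}$ between two adjacent levels is their sum, so

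$$\Phi_{\mathcal L}(x)\le a^2+2\ell_1(|x|-a)_++2\sum_{j=1}^{k-1}(\ell_{j+1}-\ell_j)(|x|-\ell_j)_+ .$$

By (8), Lemma 5.3 and the bound $tH(t)\le\max\{1,\lambda^{2\beta-1}\}$,

$$\mathrm E\Phi_{\mathcal L}(Z(Y))\le C\{Q_m(\lambda)+\ell_0H(\ell_0)\}\le Cw_m(\lambda).$$

Apply Lemma 5.2 to $Z$ with small $\tau$ and multiply by $A$. In view of (6), we obtain a function $\varphi$ with at most $m$ values and

$$\mathcal E(\varphi)\le C\big\{\lambda^{-\alpha-1/2}+\sqrt{w_m(\lambda)/z}\big\}.$$

Restricting $\lambda$ to powers of two changes (2) by at most a constant factor. Lemma 5.1 completes the proof. ∎

*Proof of Proposition 4.1.* The nonnegative function

$$K(x)=\mathbf 1\{x>0\}\Big(1+\frac{\beta}{\Gamma(1-\beta)}\int_x^\infty e^{-t}t^{-1-\beta}\,dt\Big)$$

has Laplace transform $(1+p)^\beta/p$. Its distributional derivative therefore has Fourier transform $1/\hat f_\zeta$. It follows that $K_J(-\cdot)$ is the convolution of $K$ with the kernel whose Fourier transform is $\chi(\cdot/2^J)$, and so it converges to $K$ locally in $\mathbb L_1$. By (7), the negative part of $K_J$ has $\mathbb L_1$-norm at most $C\sum_{j>J}2^{j(\beta-1)}\le C\lambda^{\beta-1}$.

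Now repeat the preceding proof with $\mathcal L=\{-\Lambda,0,\ell_1,\dots,\ell_{m-2}\}$, where $(\ell_j)$ is a minimizer for $Q_{2m-3}$. For $x<0$ we have $\Phi_{\mathcal L}(x)=\Lambda|x|$. Negative values of $Z$ thus contribute at most $C\lambda^{2\beta-1}\le Cw_{2m-3}(\lambda)$. ∎

### 5.3. Proof of Theorem 2.2

#### 5.3.1. Admissible perturbations

Let $p_r$ be the centered Cauchy density with scale $r$. Fix $r_0$ so large that $\|p_{r_0}\|_{(\alpha)}\le L/2$. The density $p_{r_0}*f_\zeta$ is continuous and positive. Hence for every fixed $b$,

$$\min_a\int_{-b}^b(\varphi-a)^2\le C\sigma^2(\varphi).\tag{9}$$

**Lemma 5.4.** *Let $0<r\le1$, and let $u$ be a real function with*

$$\int u=0,\qquad\|u\|_{(\alpha)}\le A_1,\qquad|u|\le A_1r^{\alpha+1/2}p_r .$$

*Then $cu$ is the difference of two densities from $\mathcal F_\alpha(L)$, for a constant $c=c(A_1,\alpha,L)>0$.*

*Proof.* Put $\theta=cA_1r^{\alpha+1/2}$, $f_0=(1-\theta)p_{r_0}+\theta p_r$ and $f_1=f_0+cu$. For small $c$ both are probability densities. Since $\|p_r\|_{(\alpha)}\le Cr^{-\alpha-1/2}$, both also have norm at most $L$. ∎

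For a real $g\in C_c^\infty(\mathbb R)$ and $0<r\le1$ define

$$U_r^g(x)=\frac1{2\pi}\int e^{-i\omega x}\frac{r\hat g(r\omega)}{\hat f_\zeta(\omega)}\,d\omega,\qquad u_r^g=(U_r^g)'.$$

The Fourier transform of $u_r^g$ is $-ir\omega\hat g(r\omega)/\hat f_\zeta(\omega)$, and its $\mathbb L_1$-norm is at most $Cr^{-\beta-1}$. By (5), for every $N$ its second derivative is bounded by

$$C_N\{r^2(1+|\omega|)^\beta+r(1+|\omega|)^{\beta-1}\}(1+r|\omega|)^{-N},$$

which for large $N$ integrates to at most $Cr^{1-\beta}$. This gives the first of the bounds

$$|u_r^g|\le Cr^{-\beta}p_r,\qquad\|u_r^g\|_{(\alpha)}\le Cr^{-\alpha-\beta-1/2},\tag{10}$$

and the second follows directly from (A1). Moreover, $\int u_r^g=0$ and $u_r^g*f_\zeta=r^{-1}g'(\cdot/r)$.

Lemma 5.4 applies to $r^{\alpha+\beta+1/2}u_r^g$, and $\mathcal F_\alpha(L)$ is translation invariant. Subtracting the biases of $\varphi$ under the two resulting distributions gives, for every $x$,

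$$\Big|\int\varphi(y)\,g'\Big(\frac{y+x}r\Big)dy-rU_r^g(x)\Big|\le CB(\varphi)\,r^{-\alpha-1/2}\,r^{1-\beta}.\tag{11}$$

The left side is unchanged when a constant is added to $\varphi$.

#### 5.3.2. From local masses to levels

For $\lambda=2^J$ and $0\le i\le J$ put $H_i=\sum_{j=i}^J2^{j(\beta-1)}$.

**Lemma 5.5.** *Let $b\ge1$ be fixed, and let $\xi$ be a function with finitely many values such that*

$$\int_{|y|\le b2^{-i}}\xi_+\ge4bH_i,\qquad i=0,\dots,J.$$

*Suppose that at most $k$ values of $\xi$ exceed a number $\ell_0\in[1,\Lambda]$. Then $k\ge1$, and there are $\ell_0\le\ell_1\le\dots\le\ell_k=\Lambda$ with*

$$1+\sum_{j<k}(\ell_{j+1}-\ell_j)H(\ell_j)\le C\int_{-b}^b\xi^2 .$$

*Proof.* For $1\le t\le\Lambda$ let $i$ be the least integer with $2^{i\beta}\ge t$. Values not exceeding $t$ contribute at most $2b2^{i(\beta-1)}\le2bH_i$ to the $i$th integral. Hence

$$\int_{-b}^b\xi\,\mathbf 1\{\xi>t\}\ge2bH_i\ge cH(t).\tag{12}$$

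Taking $t=1$ gives $\int_{-b}^b\xi^2\ge c$. Taking $t=\Lambda$ shows that some value exceeds $\Lambda$. So $k\ge1$, and at most $k-1$ values lie in $(\ell_0,\Lambda)$. List them increasingly as $\ell_1,\ell_2,\dots$, and fill the remaining places up to $\ell_k$ with $\Lambda$.

Now $\xi>\ell_j$ implies $\xi\ge\ell_{j+1}$, so that

$$\sum_{j<k}(\ell_{j+1}-\ell_j)\mathbf 1\{\xi>\ell_j\}\le\xi_+ .$$

Multiply by $\xi_+$, integrate over $[-b,b]$ and use (12). ∎

#### 5.3.3. Completion of the proof

Let $\varphi$ take at most $m$ values, and let $\delta>\mathcal E(\varphi)$. By Lemma 5.1 it suffices to bound $\delta$ from below. Let $\tau>0$ be a small constant, fixed below. If $\delta2^{\alpha+1/2}>\tau$ we are done, because all the claimed rates are bounded by (3). Otherwise let $\lambda=2^J\ge2$ be the largest power of two with $\delta\lambda^{\alpha+1/2}\le\tau$. Then

$$\delta\ge c\{\lambda^{-\alpha-1/2}+\sigma(\varphi)/\sqrt z\},\tag{13}$$

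and for $1/\lambda\le r\le1$ the right side of (11) is at most $C\tau r^{1-\beta}$. From now on we use only this bound and $\sigma(\varphi)$, so constants may be added to $\varphi$. It remains to bound $\sigma(\varphi)$ from below.

*Part (i).* Put $e(y)=\chi(2y)$, and center $\varphi$ so that $\int\varphi e=0$. For any $a$ we then have $|a|\le C\|\varphi-a\|_{\mathbb L_2[-1,1]}$. Hence (9) gives $\int_{-1}^1\varphi^2\le C\sigma^2(\varphi)$.

Since $f_\zeta$ is even and $\hat f_\zeta$ has no zeros, $\hat f_\zeta$ is even and positive. Choose a nonzero even $g\in C_c^\infty(-1/2,1/2)$ with $\hat g\ge0$, for instance a convolution square. By (A1), $U_r^g(0)\ge cr^{-\beta}$. For small $\tau$, (11) gives

$$\int\varphi(y)g'(2^jy)\,dy\ge c2^{j(\beta-1)},\qquad0\le j\le J .$$

Because $|g'(x)|\le C|x|\mathbf 1\{|x|\le1/2\}$, we have $\sum_{j\ge i}|g'(2^jy)|\le Ce(2^iy)$. Summing over $i\le j\le J$ therefore yields

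$$\int|\varphi(y)|\,e(2^iy)\,dy\ge c_1H_i .\tag{14}$$

Next we show that both signs carry a fixed share of this mass. Let $g_1$ be the odd, compactly supported primitive of $2e(2y)-e(y)$. By symmetry, $U_r^{g_1}(0)=0$. Put $\mu_j=2^j\int\varphi(y)e(2^jy)\,dy$. Then $\mu_0=0$, and (11) gives

$$|\mu_{j+1}-\mu_j|=2^j\Big|\int\varphi(y)g_1'(2^jy)\,dy\Big|\le C\tau2^{j\beta}.$$

Thus $|\int\varphi(y)e(2^iy)\,dy|\le C\tau2^{i(\beta-1)}\le C\tau H_i$. Fix $\tau$ so small that this is at most $c_1H_i/2$. With (14) we obtain, for both the positive and the negative part,

$$\int_{|y|\le2^{-i}}\varphi_\pm\ge c_1H_i/4 .$$

So both $\xi=16\varphi/c_1$ and $-\xi$ satisfy the integral condition of Lemma 5.5 with $b=1$.

Let $V=\int_{-1}^1\xi^2$. Put $\ell_0=1$ if $m$ is odd, and $\ell_0=\max\{1,\sqrt V\}$ if $m$ is even. If $\ell_0>\Lambda$, then $m$ is even and $Q_m(\lambda)\le\Lambda^2\le V$.

Suppose that $\ell_0\le\Lambda$. At most $2k+1$ values of $\xi$ have modulus greater than $\ell_0$. This is clear if $m=2k+1$. If $m=2k+2$, it holds because some value has modulus at most $\sqrt V$. Hence one of $\xi$ and $-\xi$ has at most $k$ values above $\ell_0$, and Lemma 5.5 gives $Q_m(\lambda)\le CV$.

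In either case Lemma 5.3 yields $\sigma^2(\varphi)\ge cw_m(\lambda)$. By (13), $\delta\ge c\psi_m(z)$.

*Part (ii).* Take $g=g_0'$ with a nonzero $g_0\in C_c^\infty(\mathbb R)$. Then $U_r^g=ru_r^{g_0}$, so $|U_r^g|\le Cr^{1-\beta}p_r$ by (10). Plancherel's identity and (A1) give $\|U_r^g\|_2^2\ge cr^{1-2\beta}$. Therefore

$$\|U_r^g\|_\infty\ge\|U_r^g\|_2^2/\|U_r^g\|_1\ge cr^{-\beta}.$$

By the pointwise bound, this maximum is attained at some $|x|\le Cr$. For small $\tau$ and a fixed $b\ge1$, (11) now gives

$$\int_{|y|\le br}|\varphi|\ge cr^{1-\beta},\qquad1/\lambda\le r\le1 .\tag{15}$$

By (9), we may center $\varphi$ so that $\int_{-b}^b\varphi^2\le C\sigma^2(\varphi)$.

If $\beta\ge1$, apply the Cauchy–Schwarz inequality to (15) with $r=1/\lambda$. This gives $\sigma^2(\varphi)\ge cw(\lambda)$.

If $\beta<1$, then $H_i\asymp2^{i(\beta-1)}$. Lemma 5.5 applies to a constant multiple of $|\varphi|$, with $\ell_0=1$ and with $m$ in place of $k$. It gives $\sigma^2(\varphi)\ge cQ_{2m+1}(\lambda)\ge cw_{2m+1}(\lambda)\ge cw(\lambda)$. Both claims follow from (13). ∎

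### 5.4. Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* By Theorems 2.1 and 2.2, $R_m\asymp\psi_m(n)$. Balancing the two terms in (2) gives the middle column of Table 1.

We claim that $\psi_m(n)=O(\psi(n))$ if and only if $w_m(\lambda_n)=O(w(\lambda_n))$. Sufficiency follows by taking $\lambda=\lambda_n$ in (2). Conversely, if $\psi_m(n)=O(\psi(n))$, a near-minimizer in (2) satisfies $\lambda\ge c\lambda_n$ and $w_m(\lambda)\le Cw(\lambda_n)$, and the claim follows from (3).

It remains to examine the ratio $w_m/w$ at $\lambda_n$, where $\ln\lambda_n\asymp\ln n$.

- If $\beta<1$ and $\beta\ne1/2$, its logarithm is $\beta(1/S_m-1/S_\infty)\ln\lambda_n$, with $S_\infty=\sum_{j\ge0}\rho^j\in(0,\infty]$. This is of order $e^{-m|\ln\rho|/2}\ln n$.
- If $\beta=1/2$, it equals $(e^x-1)/x$ with $x=\ln\lambda_n/(m-1)$.
- If $\beta=1$, it equals $\mathrm{Ln}_k\lambda_n$, which is bounded exactly when $k\ge\ln^*n-O(1)$.
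- If $\beta>1$, it equals $\lambda_n$ for $m=2$ and $1$ for $m\ge3$.

In each case boundedness is equivalent to the condition in Table 1. ∎

*Proof of Theorem 2.4.* Let $\varphi$ be bounded, and put $\sigma=\sigma(\varphi)$. Under the midpoint of $F,F'\in\mathcal F$, the variance of $\varphi$ is at least $(\mathrm E_F\varphi-\mathrm E_{F'}\varphi)^2/4$. So all the means lie within $2\sigma$ of one of them, say $a$. If $\sigma=0$, replace $\varphi$ by the constant $a$. Otherwise $Z=(\varphi-a)/\sigma$ satisfies $\mathrm EZ^2\le5$ on $\mathcal F$.

Put $q=z^{1/m}$. Let $\mathcal L=\{0,\pm q,\dots,\pm q^k\}$ for odd $m$, and $\mathcal L=\{\pm q^{1/2},\dots,\pm q^{k+1/2}\}$ for even $m$. The largest level is $q^{(m-1)/2}=\sqrt{z/q}$. Truncating $Z$ at plus and minus this level changes its mean by at most $5\sqrt{q/z}$.

On an interval $[\ell,q\ell]$ between adjacent levels,

$$\Phi_{\mathcal L}(x)=(1+q)\ell x-q\ell^2\le\frac{(1+q)^2}{4q}x^2\le qx^2 .$$

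On the innermost intervals $\Phi_{\mathcal L}(x)$ equals $q|x|$ or $q$. Thus $\Phi_{\mathcal L}(x)\le q(1+x^2)$ throughout. Apply Lemma 5.2 to the truncated $Z$ and undo the normalization. We obtain functions with at most $m$ values for which, as $\tau\to0$,

$$\mathcal E\le B(\varphi)+(5+\sqrt6)\,\sigma\sqrt{q/z}+o(1).$$

Since $\sqrt q=z^{1/(2m)}$, the inequality follows from Lemma 5.1.

For sharpness, take symmetrized Gamma errors with $\beta=1/2$, and $\alpha>0$. By Theorem 2.3, $R_\infty\le C\sqrt{\ln n/n}$. For fixed $m$, the exponent $(2\alpha+1)/(4\alpha+2+2/(m-1))$ in Table 1 tends to $1/2-1/(2m)$ as $\alpha\downarrow0$. ∎

### 5.5. Proof of Theorem 3.1

The bound $R_m^{\rm int}\ge R_m\ge c\psi(z)$ is contained in Theorem 2.2(ii). The rest of the proof adapts two classical devices of numerical analysis: graded meshes [16], and test functions that vanish at the nodes of a quadrature rule (see [13]).

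Put $\nu=\lceil s\rceil$. On a compact interval $\Delta$, let $\mathcal I$ denote polynomial interpolation at $\nu$ equally spaced nodes that include the endpoints. Let $|G|_{s,\Delta}$ be the Sobolev seminorm of order $s$ on $\Delta$, in the Slobodeckij sense when $s$ is not an integer.

On the unit interval, the $H^s$-distance from $G$ to the polynomials of degree less than $\nu$ is at most $C|G|_{s,[0,1]}$; this is the Bramble–Hilbert lemma [6]. Sobolev embedding and scaling then give

$$\sup_\Delta|(G-\mathcal IG)^{(l)}|\le C|\Delta|^{s-l-1/2}|G|_{s,\Delta},\qquad0\le l<s-1/2 .\tag{16}$$

For intervals with disjoint interiors,

$$\sum_\Delta|G|_{s,\Delta}^2\le C\|f_Y\|^2_{(\alpha+\beta)}\le C.\tag{17}$$

#### 5.5.1. The polynomial case

Here $\beta$ is an integer, and $1/\hat f_\zeta(\omega)=\sum_{l=0}^\beta b_l(-i\omega)^l$ with real $b_l$ and $b_0=1$. Hence $F=\sum_lb_lG^{(l)}$. Take $\Delta=[0,h]$ with $h=1/\lambda_z$, and define

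$$\varphi(y)=\sum_lb_l\,(\mathcal I\mathbf 1_{[y,\infty)})^{(l)}(0).$$

This function is constant on each of the $\nu+1$ intervals cut out by the nodes, and its expectation is $\sum_lb_l(\mathcal IG)^{(l)}(0)$. By (16) and (17), $B(\varphi)\le Ch^{\alpha+1/2}$.

Moreover, $\varphi$ equals $1$ to the left of $\Delta$ and $0$ to the right, and is $O(h^{-\beta})$ on $\Delta$. Thus $\sigma^2(\varphi)\le Ch^{1-2\beta}$ and $\mathcal E(\varphi)\le C\psi(z)$. Lemma 5.1 proves (i).

#### 5.5.2. The upper bound in (ii)

Under (A3), the bound (5) holds for every $j$. With $T_{-1}=0$, integration by parts gives, for every $N$,

$$|T_j(x)-T_{j-1}(x)|\le C_N2^{j(\beta+1)}(1+2^j|x|)^{-N}.\tag{18}$$

Summing over $j\le J$, with $h=1/\lambda=2^{-J}$, we find

$$|T_J(x)|\le C_N(h+|x|)^{-\beta-1}(1+|x|)^{-N}.\tag{19}$$

For $m<8\nu$ a constant estimator suffices. Otherwise put $M=\lfloor m/(4\nu)\rfloor\ge2$ and $q=(2s+1)/(2\alpha+1)$. Let $\lambda$ be the largest power of two not exceeding $\min\{\lambda_z,M^q\}$. Divide $[-M,M]$ into mesh intervals $\Delta$ by the points

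$$0,\qquad\pm(i/M)^q,\qquad\pm M/i,\qquad i=1,\dots,M .$$

Let $\mathcal I$ act on each mesh interval separately, with value zero outside $[-M,M]$, and define

$$\varphi(y)=\int T_J(x)\,(\mathcal I\mathbf 1_{[y,\infty)})(x)\,dx .$$

This is a linear combination of the indicators $\mathbf 1\{y\le a\}$ over the nodes $a$. It is therefore constant on each of at most $4M\nu\le m$ intervals, and $\mathrm E\varphi(Y)=\int T_J\,\mathcal IG$.

*Bias.* Put $t_\Delta=\sup_\Delta|T_J|$. On $\Delta=[((i-1)/M)^q,(i/M)^q]$ we have $|\Delta|\le qM^{-1}(i/M)^{q-1}$. Since $h\ge M^{-q}$, we also have $h+|x|\asymp h+(i/M)^q$ there. By (19) and the choice of $q$,

$$t_\Delta^2|\Delta|^{2s+1}\le CM^{-2s-1}.$$

The same bound holds on $[M/(i+1),M/i]$, whose length is at most $M^{-1}(M/i)^2$, by (19) with large $N$. The negative half-line is treated identically. By (16), (17), (19) and the Cauchy–Schwarz inequality,

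$$\Big|\int T_J\,(\mathcal IG-G)\Big|\le C\sum_\Delta t_\Delta|\Delta|^{s+1/2}|G|_{s,\Delta}+\int_{|x|>M}|T_J|\le CM^{-s}.$$

Together with (6) and $q(\alpha+1/2)>s$, this gives $B(\varphi)\le C\{\psi(z)+M^{-s}\}$.

*Variance.* By (19) and $\int T_J=1$, we have $|K_J(y)|\le C+C(h+|y|)^{-\beta}$. Interpolation reproduces $\mathbf 1_{[y,\infty)}$ on every mesh interval not containing $y$, and it is uniformly bounded on the others. Hence

$$|\varphi(y)-K_J(y)|\le C+C\sum_{\Delta\ni y,\ \Delta\subset[-1,1]}t_\Delta|\Delta|\le C+C(h+|y|)^{-\beta}.$$

Since $f_Y\le C$, it follows that $\sigma^2(\varphi)\le Cw(\lambda)\le Cz\psi^2(z)$. Lemma 5.1 gives the upper bound.

#### 5.5.3. The lower bound in (ii)

By (18), $T_J$ converges locally uniformly on $\mathbb R\setminus\{0\}$ to a continuous function $T$. It also converges to the tempered distribution with Fourier transform $1/\hat f_\zeta(-\omega)$. If $T$ vanished identically, that distribution would be supported at the origin, and $1/\hat f_\zeta$ would be a polynomial. So there is a compact interval $W\not\ni0$, of length at most one, on which $T$ has constant sign and $|T|\ge c$.

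Fix a partition of $\mathbb R$ into at most $m$ intervals. Divide $W$ into $2m$ pieces of length $d=|W|/(2m)$. At least $m$ pieces have no endpoint of the partition in their interior. Let $x_1,\dots,x_m$ be the centers of $m$ such pieces. Take a nonzero, nonnegative $g\in C_c^\infty(-1/2,1/2)$, and set

$$v(y)=d^s\sum_{i=1}^mg\Big(\frac{y-x_i}d\Big),\qquad u(x)=d^s\sum_{i=1}^mu_d^g(x-x_i).$$

Then $u*f_\zeta=v'$, which integrates to zero over every cell.

We have $\|v\|_{(0)}\le Cd^s$ and $\|v\|_{(\nu)}\le Cd^{s-\nu}$. By (A1) and Hölder's inequality, $\|u\|_{(\alpha)}\le C\|v\|_{(s)}\le C$. The $x_i$ are $d$-separated points of $W$ and $\alpha\ge0$, so (10) gives

$$|u(x)|\le Cd^\alpha\sum_i\{1+(x-x_i)^2/d^2\}^{-1}\le Cp_1(x).$$

By Lemma 5.4 with $r=1$, there are $F_0,F_1\in\mathcal F_\alpha(L)$ whose densities differ by $cu$. The grouped data have the same distribution under both. On the other hand,

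$$\int_{-\infty}^0u=\frac1{2\pi}\int\frac{\hat v(\omega)}{\hat f_\zeta(\omega)}\,d\omega=\lim_{J\to\infty}\int T_Jv=\int_WTv ,$$

and the last integral has modulus at least $cmd^{s+1}\ge cm^{-s}$. Thus $|F_1(0)-F_0(0)|\ge cm^{-s}$, and either risk of any estimator is at least half of this difference. ∎
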